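Claude

*Autonomous unpublished manuscript*

RANDOM SECTIONS OF THICK HIGH DIMENSIONAL DOMAINS: A COMPARISON WITH GAUSSIAN BLUR AND RATES FOR THE STEREOLOGICAL ALGORITHM

## ABSTRACT

Let a domain of any shape fill at least a fraction $L^{-d}$ of the unit ball of $\mathbb R^d$. The mean error made in estimating a volume fraction from one random section of codimension $m$ is shown to lie, within any given tolerance, between the errors of two Gaussian blurs with variances of order $1/m$. The constants depend only on $L$ and the tolerance, and $m$ may be as large as a small multiple of $d$. For every convex body whose covariance has effective rank $r$, it follows that the worst-case estimation variance is of order $\min(1,m/r)$. The algorithm that resamples a point within such sections then contracts the error of bounded densities by a factor $O(m/r)$ per iteration, down to a remainder exponentially small in $\sqrt r$.

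Keywords: random section, volume fraction, Markov chain, Radon transform, convex body.

## INTRODUCTION

The aim of this work is to find out how well a single random section represents a domain in a high dimensional space. This question governs the algorithm of Lantuéjoul (1996), which repeatedly moves a point uniformly within a random section through it. With lines, that algorithm is also known as hit-and-run (Smith, 1984). Lantuéjoul intended it for domains of any shape in hundreds of dimensions. He observed that planes of higher dimension mix better, but gave no rate for them.

Sharp answers are known on the sphere, where spherical harmonics are available (Klartag and Regev, 2011; Grupel, 2018). In a high dimensional convex body, lines are not representative (Grupel, 2018), and the general bound on their relaxation time in isotropic position is quadratic in $d$ (Kook and Vempala, 2026). The approach taken here uses neither symmetry nor convexity. It only requires that the domain lie in the unit ball and fill at least a fraction $L^{-d}$ of it. Three results are obtained.

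i) Under this assumption, a section of codimension $m$ is comparable, from above and below, with a Gaussian blur of variance of order $1/m$. The additive errors are explicit, and can be made small for $m$ up to a small multiple of $d$ depending on $L$ (Theorem 1).

ii) For two distributions on the unit ball with densities at most $L^d$ times the uniform one, the mean total variation distance between their random $m$-dimensional projections is at most $CL^8\sqrt m\,(\mathcal W+d^{-1/2})$. Here $\mathcal W$ is their Wasserstein distance. No smoothness is assumed (Theorem 2 and its corollary).

iii) For every log-concave distribution, in any position and for every codimension, the worst-case variance of a sectional volume fraction is determined by the covariance matrix, up to universal factors (Theorem 4).

The algorithm is described first. The comparison is then stated, proved, and turned into a regularity property. Rates of convergence follow, and the paper ends with a discussion of related work and of the limits of the results. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

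## THE ALGORITHM

Let $\mu$ be the uniform distribution over a Borel set $D\subset\mathbb R^d$ of finite positive volume, and let $1\le m<d$.

i) draw $x$ from an initial distribution $\nu\ll\mu$.
ii) draw a plane $S$ of dimension $d-m$ through $x$, with uniform orientation.
iii) replace $x$ by a uniform point of $S\cap D$.
iv) return to ii).

For a general probability measure $\mu$, step iii) uses the conditional distribution of $\mu$ on $S$.

We write $S=x+\ker G$, where $G$ is an $m\times d$ matrix with independent standard Gaussian entries. Given its kernel, $G$ is independent of everything else. The section through a random point $X$ may therefore be identified with
$$S_m=(G,GX).$$
Its distribution when $X\sim\nu$ is denoted by $\nu^S$. Write $\|\cdot\|_{TV}$ for total variation distance, with values in $[0,1]$. Then $\|\nu^S-\nu'^S\|_{TV}$ is the mean distance between the projections of $\nu$ and $\nu'$ onto a uniform $m$-dimensional subspace.

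When $X\sim\mu$, the variable $\mu(A\mid S_m)$ is the fraction of the section occupied by $A$. It is the classical unbiased estimator of $\mu(A)$. The transition operator
$$Pf(X)=\mathbb E\big[\,\mathbb E[f(X)\mid S_m]\,\big|\,X\big]$$
is a positive self-adjoint contraction of $L^2(\mu)$. After $k$ iterations, the distribution $(1+f)\mu$ has become $(1+P^kf)\mu$. For $f$ of mean zero,
$$\langle f,Pf\rangle=\operatorname{Var}\mathbb E[f(X)\mid S_m],\qquad\text{and}\qquad \|\nu P-\mu\|_{TV}\le\|\nu^S-\mu^S\|_{TV}.\tag{1}$$

## COMPARISON WITH A GAUSSIAN BLUR

Let $B$ be the closed unit ball, and let $n,L\ge1$. A probability measure $\mu$ on $\mathbb R^d$ is called *$(n,L)$-thick* if
$$\mu(x+uB)\le(Lu)^n,\qquad x\in\mathbb R^d,\ u>0.\tag{2}$$
This forces $n\le d$. The uniform distribution over any $D$ with $|D|\ge L^{-d}|B|$ is $(d,L)$-thick. For the cube inscribed in $B$, one can take $L=2.1$.

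The blur consists of the two observations
$$Y_t=tX+W_t,\qquad Z_t=t|X|+W'_t,$$
where $W$ and $W'$ are standard Brownian motions in $\mathbb R^d$ and $\mathbb R$. Thus each coordinate of $X$, as well as its norm, is seen with an error of variance $1/t$. The variables $G,W,W'$ are independent of one another and of the pair $(X,\sigma)$ below.

**Theorem 1.** *Let $X\in B$ have an $(n,L)$-thick distribution, and let $\sigma\in[-1,1]$ be jointly distributed with $X$. Put*
$$e_m=\mathbb E\big|\mathbb E[\sigma\mid S_m]\big|,\qquad \beta_\tau=\mathbb E\big|\mathbb E[\sigma\mid Y_\tau,Z_\tau]\big|.$$
*Then, for $1\le m<d$ and $0<\tau\le n$,*
$$\beta_\tau-C\sqrt{\tau/m}\ \le\ e_m\ \le\ \beta_\tau+CL^8\sqrt{m/\tau}.\tag{3}$$

The lower bound is used with $\tau$ a small multiple of $m$, and the upper bound with a large multiple. Three choices of $\sigma$ are of interest.

- If $\sigma=1_A(X)-\mathbb P(X\in A)$, then $e_m$ is the mean absolute error of the sectional volume fraction.
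- If $\sigma=f(X)$ has mean zero, then $e_m^2\le\|Pf\|_1\le e_m$. So (3) gives both a necessary and a sufficient condition for one iteration to mix.
- If $\sigma$ is a fair sign which selects one of two distributions for $X$, then $e_m$ and $\beta_\tau$ are total variation distances.

## PROOF OF THE COMPARISON

The upper bound is proved by cutting with one hyperplane at a time. Lemma 1 shows that a hyperplane reveals little when a few moments are small and close pairs of points are rare. Lemma 2 shows that observing the blur makes these moments small. Lemma 3 shows that close pairs remain rare after all the observations.

For any pair $(X,\sigma)$ with $|X|\le1$ and $|\sigma|\le1$, write
$$b=\mathbb EX,\qquad\Sigma=\operatorname{Cov}X,\qquad\zeta=\operatorname{Cov}(\sigma,X),\qquad v=\operatorname{Var}|X-b|^2 .$$
With $X'$ an independent copy of $X$, put
$$I_\rho=\mathbb E\big[\,|X-X'|^{-1};\ |X-X'|<\rho\,\big].$$

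**Lemma 1.** *If $0<\rho\le1$, $n\ge1$ and $I_\rho\le e^{-n}$, then*
$$\operatorname{Var}\mathbb E[\sigma\mid S_1]\le C\rho^{-8}\big(|\zeta|^2+\operatorname{tr}(\Sigma^2)+v+1/n\big).$$

*Proof.* Since $\mathbb P(|X-X'|<\rho)\le1/2$, the trace $T=\operatorname{tr}\Sigma$ lies in $[\rho^2/4,1]$. The vector $U=(X-b)/\sqrt T$ is centred, has $\mathbb E|U|^2=1$, and also satisfies $I_\rho\le e^{-n}$. Put
$$\eta=\rho^2/8,\qquad\Omega=\{x:\big||x|^2-1\big|\le\eta\},\qquad\Delta=\rho^{-8}\big(\operatorname{tr}(\Sigma^2)+v+1/n\big).$$
Chebyshev's inequality gives $\mathbb P(U\notin\Omega)\le C\Delta$.

Let $\theta$ be the single row of $G$. As $\mathbb E|U-U'|^{-1}<\infty$, the conditional distribution of $\langle\theta,U\rangle$ given $\theta$ has a density, square integrable jointly in $\theta$ and its argument (Mattila, 1995, Theorem 9.7). For a function $\alpha$ with $|\alpha|\le2$, let $q_\alpha(\theta,s)$ be the density of the image of $\alpha1_\Omega\,d\mathbb P_U$ under $\langle\theta,\cdot\rangle$. Let $\gamma$ be the standard normal density. All integrals in $s$ below run over $|s|\le\sqrt n$. We have
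$$\mathbb E\int\frac{q_\alpha^2}{\gamma}\,ds=\mathbb E\big[\alpha(U)\alpha(U')k(U,U');\ U,U'\in\Omega\big],\tag{4}$$
where
$$k(x,y)=\frac{\mathbb E\big[e^{a^2\xi^2/2};\ a|\xi|\le\sqrt n\big]}{|x-y|}.$$
Here $\xi$ is standard normal, and $a$ is the distance from the origin to the line through $x$ and $y$. Indeed, $\langle\theta,x-y\rangle$ has density $(2\pi)^{-1/2}|x-y|^{-1}$ at zero, and given that it vanishes, $\langle\theta,x\rangle$ is distributed as $a\xi$. To justify (4), convolve $q_\alpha$ with a Gaussian kernel and let its variance tend to zero. The left side converges by square integrability. The kernels on the right are dominated by $e^{n/2}/|x-y|$.

We now compare $k$ with $1+\langle x,y\rangle$ on $\Omega\times\Omega$. Put
$$R(x,y)=\langle x,y\rangle^2+(|x|^2-1)^2+(|y|^2-1)^2 .$$

Suppose first that $|x-y|\ge\rho$. Then $a^2\le|x+y|^2/4\le1-\eta$. Without the truncation in $\xi$, the kernel would be $k_0$, where
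$$k_0^{-2}=|x-y|^2(1-a^2)=1-w,\qquad w=2\langle x,y\rangle-\langle x,y\rangle^2+(|x|^2-1)(|y|^2-1).$$
In particular $k_0\le1/\eta$. Moreover,
$$0\le k_0-k=k_0\,\mathbb P\big(a^2\xi^2>n(1-a^2)\big)\le\frac1{\eta^2n}.$$
We also have $|k_0-1-w/2|\le Cw^2/\eta$. This follows from Taylor's formula if $|w|\le1/2$, and from $k_0\le1/\eta$ otherwise. Since $w^2\le CR$ and $|w/2-\langle x,y\rangle|\le R$,
$$|k-1-\langle x,y\rangle|\le C\eta^{-2}(R+1/n).$$

If instead $|x-y|<\rho$, then $\langle x,y\rangle\ge3/8$, and the same difference is at most $CR+e^{n/2}/|x-y|$.

Now $\mathbb ER(U,U')=(\operatorname{tr}(\Sigma^2)+2v)/T^2$ and $e^{n/2}I_\rho\le C/n$. Hence (4) yields
$$\mathbb E\int\frac{q_\alpha^2}{\gamma}\,ds\le\big(\mathbb E[\alpha;U\in\Omega]\big)^2+\big|\mathbb E[\alpha U;U\in\Omega]\big|^2+C\Delta.\tag{5}$$
Note that $|\mathbb E[\alpha U;U\notin\Omega]|^2\le4\mathbb P(U\notin\Omega)\le C\Delta$.

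For $\alpha=1$, the right side of (5) is at most $1+C\Delta$. Since $\mathbb E\int q_1\,ds\ge1-\mathbb P(U\notin\Omega)-1/n$, it follows that
$$\mathbb E\int\frac{(q_1-\gamma)^2}{\gamma}\,ds\le C\Delta .$$

For $\alpha(U)=\mathbb E[\sigma\mid U]-\mathbb E\sigma$, the right side of (5) is at most $2|\zeta|^2/T+C\Delta$. Conditioning also on whether $U\in\Omega$ gives
$$\operatorname{Var}\mathbb E[\sigma\mid S_1]\le4\mathbb P(U\notin\Omega)+\frac4n+\mathbb E\int\frac{q_\alpha^2}{q_1}\,ds .$$
Where $q_1\ge\gamma/2$, the last integrand is at most $2q_\alpha^2/\gamma$. Elsewhere it is at most $4q_1\le8(q_1-\gamma)^2/\gamma$. The lemma follows. ∎

**Lemma 2.** *Let $|X|\le1$ and $|\sigma|\le1$. Let $b_t,\Sigma_t,\zeta_t,v_t$ refer to the conditional distribution given $Y_t$. Then*
$$\int_0^\infty\mathbb E\big(|\zeta_t|^2+\operatorname{tr}(\Sigma_t^2)\big)\,dt\le2,\tag{6}$$
$$\mathbb Ev_t\le8\,\mathbb E\operatorname{tr}(\Sigma_t^2)+\operatorname{Var}|X|^2+4/t.\tag{7}$$

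*Proof.* The filtering equations (Liptser and Shiryaev, 2001) read
$$d\,\mathbb E[\sigma\mid Y_t]=\langle\zeta_t,d\widetilde W_t\rangle,\qquad db_t=\Sigma_t\,d\widetilde W_t,$$
where $\widetilde W$ is a Brownian motion. Both martingales are bounded by 1, so Itô's isometry gives (6).

For (7), let $X'$ be a conditionally independent copy of $X$ given $Y_t$. The density of $Y_t$ given $(X,X')=(x,x')$ has logarithmic gradient $x+x'-b_t(y)-y/t$, and $\nabla b_t=\Sigma_t$. Put
$$H=|X-b_t|^2-|X'-b_t|^2,\qquad F(x)=\tfrac12|x|^2-\langle x,Y_t\rangle/t .$$
The scalar product of that gradient with $X-X'$ is $H/2+F(X)-F(X')$. The derivative of $H$ with respect to $y$, in the direction $X-X'$, is $-2\langle\Sigma_t(X-X'),X-X'\rangle$. Integration by parts in $y$ therefore gives
$$\tfrac12\mathbb EH^2+\mathbb E\big[H\,(F(X)-F(X'))\big]=4\,\mathbb E\operatorname{tr}(\Sigma_t^2).$$
Consequently
$$\mathbb EH^2\le16\,\mathbb E\operatorname{tr}(\Sigma_t^2)+4\,\mathbb E(F(X)-F(X'))^2 .$$
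Here $\mathbb EH^2=2\mathbb Ev_t$, and $\mathbb E(F(X)-F(X'))^2\le2\operatorname{Var}F(X)$. Finally, $F(X)=-|X|^2/2-\langle X,W_t\rangle/t$ has variance at most $\frac14\operatorname{Var}|X|^2+1/t$. ∎

Return to the setting of Theorem 1. Let $\mathcal F_{j,t}$ be generated by $Y_t$, $Z_\tau$ and $S_j$, the latter being formed with the first $j$ rows of $G$.

**Lemma 3.** *Let $0\le j\le n/2-1$, $t\le\tau\le n$ and $\rho=e^{-12}L^{-2}$. With probability at least $1-4/n$, the conditional distribution of $X$ given $\mathcal F_{j,t}$ satisfies $I_\rho\le e^{-n}$.*

*Proof.* In this proof $G$ has $j$ rows, and $\nu$ is the distribution of $X$. Put $\chi(x,x')=|x-x'|^{-1}1_{|x-x'|<\rho}$. Integrating (2) over the radius gives
$$\iint\chi(x,x')\,|x-x'|^{-j}\,d\nu\,d\nu\le2L^n\rho^{\,n-j-1}\le2e^{-6n}.$$
By Mattila's theorem again, $GX$ has a density $p_G$ for almost every $G$. Let $\nu_{G,z}$ be the distribution of $X$ given $G$ and $GX=z$. When $j=0$, take $p_G=1$ and omit the integrals in $z$. Then
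$$\mathbb E\int p_G(z)^2\iint\chi\,d\nu_{G,z}\,d\nu_{G,z}\,dz\le2(2\pi)^{-j/2}e^{-6n}.\tag{8}$$
To see this, let $\kappa_\varepsilon$ be the uniform density on the ball of radius $\varepsilon$ in $\mathbb R^j$. By Lebesgue's differentiation theorem, $\kappa_\varepsilon(Gx'-z)\,\nu(dx')$ converges weakly to $p_G(z)\nu_{G,z}$ for almost every $(G,z)$. Also $\mathbb E\kappa_\varepsilon(Gx'-Gx)\le(2\pi)^{-j/2}|x-x'|^{-j}$. Since $\chi$ is lower semicontinuous, Fatou's lemma, applied with $z=GX$, gives (8).

Let $\Gamma$ be the distribution of $(W_t,W'_\tau)$. Let $\Lambda(x,y)$ be the density of $(Y_t,Z_\tau)$ given $X=x$, with respect to $\Gamma$. Then
$$\int\Lambda(x,y)\Lambda(x',y)\,\Gamma(dy)=e^{t\langle x,x'\rangle+\tau|x||x'|}\le e^{2n}.$$
Given $G$, the observations have density $J=p_G(z)\int\Lambda(x,y)\,\nu_{G,z}(dx)$ with respect to $dz\,\Gamma(dy)$. Evaluate $J$ at the observations, and let $I$ be the conditional value of $I_\rho$. Bayes' formula and (8) give
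$$\mathbb E[JI]\le2(2\pi)^{-j/2}e^{-4n}.$$

The ball $\{|z|^2\le2n\}$ has volume at most $(2\pi)^{j/2}e^n$. By Chebyshev's inequality for a $\chi^2_j$ variable, $GX$ falls outside it with probability at most $1/n$. Hence
$$\mathbb P\big(J<(2\pi)^{-j/2}e^{-2n}\big)\le1/n+e^{-n}.$$
Markov's inequality now yields $\mathbb P(I>e^{-n})\le1/n+3e^{-n}\le4/n$. ∎

*Proof of the upper bound in (3).* We may assume $m\le\tau/2$, the bound being trivial otherwise. Put $M_{j,t}=\mathbb E[\sigma\mid\mathcal F_{j,t}]$. For $j<m$, apply Lemma 1 conditionally on $\mathcal F_{j,t}$, on the event provided by Lemma 3. This gives
$$\mathbb E(M_{j+1,t}-M_{j,t})^2\le CL^{16}\,\mathbb E\big(|\zeta|^2+\operatorname{tr}(\Sigma^2)+v+1/n\big),$$
where the moments are conditional on $\mathcal F_{j,t}$.

Average over $t\in[\tau/2,\tau]$, and apply Lemma 2 conditionally on $\mathcal F_{j,0}$. Estimating $|X|$ by $Z_\tau/\tau$, truncated to $[0,1]$, shows that $\mathbb E\operatorname{Var}(|X|^2\mid\mathcal F_{j,0})\le4/\tau$. The average is therefore at most $CL^{16}/\tau$.

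Martingale increments are orthogonal. Summing over $j$, we find a $t\le\tau$ such that
$$\mathbb E(M_{m,t}-M_{0,t})^2\le CL^{16}m/\tau.\tag{9}$$
Now $e_m\le\mathbb E|M_{m,t}|$. Moreover $\mathbb E|M_{0,t}|\le\beta_\tau$, because $Y_t$ equals $(t/\tau)Y_\tau$ plus independent noise. Together with (9), this proves the bound. ∎

*Proof of the lower bound in (3).* We may assume $\tau\le m$. We simulate the blur from the section. Put $z=GX$ and $a=\min(1,\sqrt\tau|z|/m)$. With independent standard Gaussian variables $\xi\in\mathbb R^d$ and $\xi'\in\mathbb R$, let
$$\widehat Y=\sqrt\tau\Big(a\frac{G^{\mathsf T}z}{|z|}+\sqrt{1-a^2}\,\xi\Big),\qquad\widehat Z=\frac{\tau|z|}{\sqrt m}+\sqrt\tau\,\xi' .$$

Fix $X=x\ne0$. The variable $s=|z|^2/(m|x|^2)$ has mean 1 and variance $2/m$. Given $z$, the vector $G^{\mathsf T}z/|z|$ equals $|z|x/|x|^2$ plus a standard Gaussian vector of $x^\perp$. If $a\le1/2$, then $\widehat Y$ and $\widehat Z$ are conditionally independent and Gaussian. Their means are $\tau sx$ and $\tau\sqrt s\,|x|$, and their covariances are $\tau(\mathrm{Id}-a^2xx^{\mathsf T}/|x|^2)$ and $\tau$.

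Their conditional distribution is thus within $C(\sqrt\tau|s-1|+a^2)$ of that of $(Y_\tau,Z_\tau)$ in total variation. The same is trivially true if $a>1/2$. The mean of this bound is at most $C\sqrt{\tau/m}$, for every $x$. Since $\beta_\tau$ is the supremum of $\mathbb E[\sigma g(Y_\tau,Z_\tau)]$ over $|g|\le1$, and $\mathbb E[\sigma g(\widehat Y,\widehat Z)]\le e_m$, the proof is complete. ∎

## REGULARITY OF BACK-PROJECTIONS

Theorem 1 has an additive error. It can be sharpened by applying it to many independent sections at once, and to exponentially small pieces of the domain.

Let $g$ be a Borel function of a section of codimension $m$, with $|g|\le1$. Its back-projection and its quadratic mean are
$$\varphi(x)=\mathbb Eg(G,Gx),\qquad\psi(x)=\big(\mathbb Eg(G,Gx)^2\big)^{1/2}.$$

**Theorem 2.** *Let $\mu$ be $(n,L)$-thick. For every such $g$ there is a Borel set $N$, with $\mu(N)\le e^{-n}$, such that for all $x,x'\in B\setminus N$,*
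$$|\varphi(x)-\varphi(x')|\le CL^8\sqrt m\,\big(|x-x'|+n^{-1/2}\big)\big(\psi(x)+\psi(x')+e^{-n}\big).\tag{10}$$

The proof rests on a separation property. Put $\kappa=c_0L^{-8}$, where $c_0<1$ is a small enough universal constant.

**Lemma 4.** *Let $\mu$ be $(n,L)$-thick, let $1\le M\le\kappa^2n$ be an integer, and let $A,A'\subset B$ be Borel sets. Suppose that some event determined by $S_M$ has probability at least $8/9$ at every point of $A$, and at most $1/9$ at every point of $A'$. Then, after removing a set of $\mu$-measure at most $2e^{-9n}$, the sets $A$ and $A'$ are at distance at least $w=\kappa/\sqrt M$.*

*Proof.* Partition $B$ into finitely many Borel cells of diameter at most $w$. Give weights $\pi(Q,Q')\ge0$ to the ordered pairs of cells at distance less than $w$. Choose them to maximize the total weight $s$ under the constraints
$$\sum_{Q'}\pi(Q,Q')\le\mu(A\cap Q),\qquad\sum_Q\pi(Q,Q')\le\mu(A'\cap Q').$$
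For each such pair, at least one of its two constraints is an equality. Remove all the sets $A\cap Q$ and $A'\cap Q'$ for which equality holds. Their total measure is at most $2s$, and the remaining parts of $A$ and $A'$ are at distance at least $w$.

Suppose that $s\ge e^{-9n}$. Select $(Q,Q')$ with probability $\pi(Q,Q')/s$. Then draw one point from $\mu$ conditioned on $A\cap Q$, and one from $\mu$ conditioned on $A'\cap Q'$. The two points are within $3w$ of each other. Their distributions are at most $e^{9n}\mu$, hence $(n,e^9L)$-thick.

Let a fair sign $\sigma$ decide which of them is $X$, and take $\tau=1/(64w^2)\le n$. The coupling gives $\beta_\tau\le2w\sqrt\tau=1/4$. By Theorem 1,
$$e_M\le\tfrac14+C(e^9L)^8\cdot8\kappa\le\tfrac12$$
if $c_0$ is small enough. But the assumed event shows that $e_M\ge7/9$. Thus $s<e^{-9n}$. ∎

*Proof of Theorem 2.* Put $\varepsilon=e^{-2n}$. Consider an integer $1\le K\le\kappa^2n/m$, and two multiples $s\in(0,2]$ and $a\in[-1,1]$ of $\varepsilon$. Within $B$, define
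$$A=\{\psi\le s,\ \varphi\ge a+3s/\sqrt K\},\qquad A'=\{\psi\le s,\ \varphi\le a-3s/\sqrt K\}.$$
The observation $S_{Km}$ provides $K$ independent sections of codimension $m$ through $x$. The average of $g$ over them has mean $\varphi(x)$ and variance at most $\psi(x)^2/K$. By Chebyshev's inequality, Lemma 4 applies to the event that this average exceeds $a$.

There are at most $6e^{5n}$ triples $(K,s,a)$. The union $N$ of the removed sets therefore has measure at most $12e^{-4n}\le e^{-n}$.

Let $x,x'\in B\setminus N$. Put $u=|x-x'|+n^{-1/2}$ and $K=\lfloor\kappa^2/(mu^2)\rfloor$. If $K=0$, then (10) follows from $|\varphi|\le\psi$. Otherwise $K\le\kappa^2n/m$ and $|x-x'|<\kappa/\sqrt{Km}$.

In that case, take for $s$ the least positive multiple of $\varepsilon$ which is at least $\psi(x)$ and $\psi(x')$. Take $a$ within $\varepsilon$ of $(\varphi(x)+\varphi(x'))/2$. It is impossible that one point lies in $A$ and the other in $A'$, so
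$$|\varphi(x)-\varphi(x')|\le6s/\sqrt K+2\varepsilon .$$
Since $K\ge\kappa^2/(2mu^2)$ and $\varepsilon\le ue^{-n}$, this gives (10). ∎

Let $\mathcal W(\nu,\nu')$ be the least value of $\mathbb E|X-X'|$ over all couplings of $\nu$ and $\nu'$.

**Corollary.** *If $\nu$ and $\nu'$ are $(n,L)$-thick and carried by $B$, then*
$$\|\nu^S-\nu'^S\|_{TV}\le CL^8\sqrt m\,\big(\mathcal W(\nu,\nu')+n^{-1/2}\big).\tag{11}$$

*Proof.* Choose $g$ with values $\pm1$ such that $\int\varphi\,d(\nu-\nu')$ is twice the left side. Apply Theorem 2 to $\mu=(\nu+\nu')/2$, and integrate (10) over an optimal coupling. The pairs that meet $N$ contribute at most $4e^{-n}$. ∎

By (1), one iteration of the algorithm thus turns closeness in transport distance into closeness in total variation, whatever the shape of a thick domain.

## RATE OF CONVERGENCE

Let $A^h$ be the set of points at distance less than $h$ from $A$. Repeated iterations are studied under the assumption
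$$\mu(A^h)\ge\min\big(8\mu(A),\,3/4\big)\qquad\text{for every Borel set }A.\tag{12}$$
This does not require the domain to be connected. Indeed, (12) is preserved, with $h+2h'$ in place of $h$, by any measurable map that moves points by at most $h'$.

**Theorem 3.** *Let $\mu$ be $(n,L)$-thick and satisfy (12). Put $\delta=\mu(\mathbb R^d\setminus B)+e^{-n}$. For every bounded $f$ of mean zero and every $k\ge1$,*
$$\|P^kf\|_2\le\big(CL^{16}m(h^2+1/n)\big)^k\|f\|_2+C\sqrt\delta\,\|f\|_\infty.\tag{13}$$

*Proof.* Take $\|f\|_\infty\le1$, and apply Theorem 2 to $g=\mathbb E[f(X)\mid S_m]$. Then $\varphi=Pf$ and $\|\psi\|_2^2=\langle f,Pf\rangle$. With the constant of (10), put
$$\sqrt\lambda=CL^8\sqrt m\,(h+n^{-1/2}),\qquad\Psi=\sqrt\lambda\,(\psi+e^{-n}).$$
We may assume $\lambda\le1/512$, since $P$ is a contraction. Outside $N'=N\cup(\mathbb R^d\setminus B)$, we have $|\varphi(x)-\varphi(x')|\le\Psi(x)+\Psi(x')$ whenever $|x-x'|<h$.

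Let $a$ be a median of $\varphi$. For $u>0$, put
$$F(u)=\mu(\varphi>a+u),\qquad H(u)=\mu(\Psi>u/2)+\delta,\qquad A=\{\varphi>a+2u,\ \Psi\le u/2\}\setminus N'.$$
Then $F(2u)\le\mu(A)+H(u)$ and $\mu(A^h)\le F(u)+H(u)$. If $H(u)<1/4$, the latter bound is below $3/4$, and (12) gives
$$F(2u)\le F(u)/8+2H(u).$$
This inequality is trivial if $H(u)\ge1/4$. Integrate it against $2u\,du$ over $(0,2)$, and do the same for $-\varphi$. The result is
$$\|Pf\|_2^2\le\|\varphi-a\|_2^2\le128\big(\|\Psi\|_2^2+\delta\big)\le256\lambda\|f\|_2\|Pf\|_2+C\delta .$$
Hence $\|Pf\|_2\le256\lambda\|f\|_2+C\sqrt\delta$. As $256\lambda\le1/2$ and $\|Pf\|_\infty\le1$, iteration proves (13). ∎

For convex bodies, all these parameters reduce to one. Let $\mu$ have a log-concave density, for instance the uniform density of a convex body, or a Gaussian density conditioned on linear inequalities. If $\Sigma$ is its covariance matrix, its *effective rank* is
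$$r=\operatorname{tr}\Sigma/\|\Sigma\|_{op}.$$
It equals $d$ in isotropic position.

**Theorem 4.** *Let $\mu$ have a log-concave density on $\mathbb R^d$, and let $1\le m<d$.*

*a) For every bounded $f$ of mean zero and every $k\ge1$,*
$$\|P^kf\|_2\le(Cm/r)^k\|f\|_2+Ce^{-c\sqrt r}\|f\|_\infty .$$
*For the centred indicator of some half-space, $\|P^kf\|_2\ge(c\min(1,m/r))^k\|f\|_2>0$.*

*b) The worst-case variance of the sectional volume fraction satisfies*
$$c\min(1,m/r)\le\sup_A\operatorname{Var}\mu(A\mid S_m)\le C\min(1,m/r).$$

*c) If a probability measure $\nu$ satisfies $\nu\le e^\ell\mu$, then*
$$\|\nu P-\mu\|_{TV}\le\|\nu^S-\mu^S\|_{TV}\le C(1+\ell)\sqrt{m/r}.$$
*In particular, every Borel set with $\mu(A)\ge e^{-\ell}$ satisfies*
$$\mathbb E\left|\frac{\mu(A\mid S_m)}{\mu(A)}-1\right|\le C(1+\ell)\sqrt{m/r}.$$

*Proof.* Two known theorems are used.

- The slicing theorem: a log-concave density on $\mathbb R^n$ with identity covariance is at most $C^n$ (Klartag and Lehec, 2025; see Ball, 1988, for the passage from bodies to densities).
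- The Kannan–Lovász–Simonovits inequality: $\operatorname{Var}_\mu F\le C\|\Sigma\|_{op}\int|\nabla F|^2d\mu$ for log-concave $\mu$ and Lipschitz $F$ (Bizeul, Klartag and Lehec, 2026, Theorem 1.1).

After a similarity, $\mu$ is centred and $\Sigma$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d$ of sum $1/4$. Thus $\lambda_1=1/(4r)$.

We first check that $\mu$ is $(n,C)$-thick with $n=\lfloor r\rfloor$. The numbers $4n\lambda_i$ lie in $[0,1]$ and sum to $n$. They are therefore the inclusion probabilities of a random set $I$ of exactly $n$ indices, which we take independent of $X\sim\mu$. If $|X-y|\le u$, Markov's inequality shows that
$$\sum_{i\in I}(X_i-y_i)^2/\lambda_i\le8nu^2$$
with probability at least $1/2$ over $I$. For fixed $I$, the slicing theorem applied to the marginal bounds the probability of this event by $(Cu)^n$. Hence $\mu(y+uB)\le2(Cu)^n$.

Next, apply the second theorem to $F=\min(1,\operatorname{dist}(\cdot,A)/h)$, with $h=C/\sqrt r$ and $C$ large. This gives
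$$\mu(A^h)-\mu(A)\ge31\,\mu(A)\big(1-\mu(A^h)\big),$$
which implies (12). By iteration, every 1-Lipschitz function $F$ with median zero satisfies
$$\mu(|F|>u)\le Ce^{-cu\sqrt r}.\tag{14}$$
The median of $|X|$ is at most $3/4$, so $\delta\le Ce^{-c\sqrt r}$. Theorem 3 now gives the upper bound in a). The upper bound in b) follows from (1).

For the lower bounds, let $G_1$ be the first column of $G$, and put $T=\langle G_1,GX\rangle/m$. This is a function of $S_m$, with
$$\mathbb E[T\mid X]=X_1,\qquad\operatorname{Var}(T\mid X)=(|X|^2+X_1^2)/m.\tag{15}$$
So $\mathbb ET^2=\lambda_1(1+(r+1)/m)$. Let $f$ be the centred indicator of $\{x_1>0\}$. Then $\mathbb E[f(X)T]=\frac12\mathbb E|X_1|\ge c\sqrt{\lambda_1}$, because the density of $X_1$ is at most $C/\sqrt{\lambda_1}$. The Cauchy–Schwarz inequality gives $\langle f,Pf\rangle\ge c\min(1,m/r)$, which completes b). Jensen's inequality for the spectral measure of $P$ then completes a).

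For c), we may assume that $\ell$ is at most a small multiple of $\sqrt r$, since the bound is trivial otherwise. Under $\nu$, the tail (14) is multiplied by at most $e^\ell$. Kantorovich duality then gives $\mathcal W(\nu,\mu)\le C(1+\ell)/\sqrt r$. Apply Theorem 2 to $\mu$ and argue as for (11). The pairs that meet $N$ or leave $B$ have probability at most $2e^\ell\delta\le C/\sqrt r$. This proves the first assertion, and the second is the case $\nu=\mu(\cdot\mid A)$. ∎

As an example, take the pyramid $\{x_i\ge0,\ \sum x_i\le1\}$ of Lantuéjoul's experiments. Here $r=d^2/(d+1)$. By c), all subsets of volume fraction $e^{-\ell}$ are estimated with vanishing relative error when $1+\ell=o(\sqrt{d/m})$.

This order is optimal. Let $A=\{x_1\ge a\}$ with $a=1-e^{-\ell/d}$. It is a copy of the pyramid scaled by $1-a$, and has volume fraction $e^{-\ell}$. Under $\mu$, (15) gives $\mathbb ET^2\le4/(dm)$. Under $\nu=\mu(\cdot\mid A)$,
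$$T=a|G_1|^2/m+(1-a)T',$$
where $T'$ is distributed as $T$ under $\mu$. If $d\to\infty$ and $\ell\sqrt{m/d}\to\infty$, then $a\sqrt{dm}\to\infty$. The statistic $T$ then separates the two distributions, and $\|\nu^S-\mu^S\|_{TV}\to1$.

## DISCUSSION

The closest earlier results concern central sections of the sphere. Grupel (2018) obtained the variance bound there. Klartag and Regev (2011) treated very small subsets, with tail estimates much stronger than a bound on the mean error. Theorem 4 gives counterparts, for the variance and the mean error, in every convex body.

Random projections are usually studied by showing that they are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984; Reeves, 2016). Under moment conditions alone, this stops at $m$ of order $\log d/\log\log d$ (Meckes, 2011). For isotropic convex bodies it reaches a power of $d$ (Klartag, 2007). In Theorems 1 and 2, the projections may be far from Gaussian, and $m$ may be proportional to $d$.

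Several ideas in the proofs are borrowed:

i) Reeves and Pfister (2019) add one Gaussian measurement at a time and apply a conditional central limit theorem, for signals with independent coordinates. Reeves (2016) contains a second moment calculation related to (4).

ii) Inequality (6) is the standard decorrelation property of stochastic localization (Eldan, 2020). The integration by parts behind (7) is of the kind used for overlap concentration in Bayesian inference (Barbier, 2021).

iii) Inequality (8) is the energy method for slices of measures (Mattila, 1995). Theorem 3 is proved by a classical good-$\lambda$ argument.

Neither thickness nor the observation $Z_t$ can simply be dropped from Theorem 1. One hyperplane almost surely distinguishes two point masses, however close they are. It also distinguishes the uniform distributions over $B$ and $\frac12B$ with a fixed advantage, which $Y_t$ alone cannot do when $t=o(\sqrt d)$.

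The results have limits. The powers of $L$ have not been optimized. Theorems 3 and 4 concern bounded densities, and their bounds on $P^k$ contain a remainder, so they give neither a spectral gap nor a bound from a single starting point. They count iterations, and do not address the cost of step iii), which is itself a simulation in dimension $d-m$. Finally, it remains open whether the term $n^{-1/2}$ in (11) can be replaced by an exponentially small one.

## REFERENCES

Ball K. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. Studia Math 1988; 88: 69-84.

Barbier J. Overlap matrix concentration in optimal Bayesian inference. Inf Inference 2021; 10: 597-623.

Bizeul P, Klartag B, Lehec J. Presenting a proof of the Kannan-Lovász-Simonovits conjecture. arXiv:2610.05474, 2026.

Diaconis P, Freedman D. Asymptotics of graphical projection pursuit. Ann Statist 1984; 12: 793-815.

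Eldan R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab Theory Relat Fields 2020; 176: 737-55.

Grupel U. Sampling by intersections with random geodesics. arXiv:1809.08961, 2018.

Klartag B. Power-law estimates for the central limit theorem for convex sets. J Funct Anal 2007; 245: 284-310.

Klartag B, Lehec J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom Funct Anal 2025; 35: 1147-68.

Klartag B, Regev O. Quantum one-way communication can be exponentially stronger than classical communication. Proc 43rd ACM Symp Theory of Computing, 2011: 31-40.

Kook Y, Vempala SS. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878, 2026.

Lantuéjoul C. A stereological algorithm to generate uniform points over a domain in a high dimensional space. Acta Stereol 1996; 15: 71-6.

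Liptser RS, Shiryaev AN. Statistics of Random Processes I. 2nd ed. Berlin: Springer, 2001: Chapter 8.

Mattila P. Geometry of Sets and Measures in Euclidean Spaces. Cambridge: Cambridge University Press, 1995: Chapters 9-10.

Meckes E. Projections of probability distributions: a measure-theoretic Dvoretzky theorem. arXiv:1102.3438, 2011.

Reeves G. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252, 2016.

Reeves G, Pfister HD. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans Inf Theory 2019; 65: 2252-83.

Smith RL. Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. Oper Res 1984; 32: 1296-308.

Sudakov VN. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. Soviet Math Dokl 1978; 19: 1578-82.
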